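# On the Asymptotic Singularity of the Dirichlet Process Estimate of a Mixing Density in Mildly Ill-Posed Models

Claude

*Autonomous unpublished manuscript*

SUMMARY. Predictive recursion was designed to approximate the Bayes estimate of a mixing density under a Dirichlet process prior. I study the Bayes estimate itself, for mixtures over a $d$-dimensional cube whose kernel has bounded likelihood ratios and smooths by a finite order $\beta>d$. Laplace deconvolution is an example. Suppose that the true density is bounded, the base density is bounded above and below, and the mass parameter is fixed. Then the $L^1$ error of the Bayes estimate tends to 2, its largest possible value. I also find its exact Hellinger and Wasserstein rates, and show that credible balls in these metrics have coverage tending to zero. If the true density is bounded below as well, inconsistency persists under a gamma prior on the mass parameter and under Pitman–Yor priors with positive parameters.

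*AMS subject classification.* Primary 62G20; secondary 62G07, 62F15.

*Keywords and phrases.* Dirichlet process, deconvolution, posterior mean, inconsistency, predictive recursion.

## 1. Mildly Ill-Posed Mixture Models

Let $\phi_1,\dots,\phi_n$ be an unobserved sample from a distribution $F^*$ on $\Phi=[0,1]^d$ with a bounded density $f^*$. Each $\phi_i$ produces an observation $x_i$ from a known density $p(x|\phi_i)$ with respect to a measure $\mu$. For a finite signed measure $\nu$, write
$$m_\nu(x)=\int p(x|\phi)\,\nu(d\phi),\qquad \|\nu\|^2=\int|\hat\nu(\xi)|^2(1+|\xi|^2)^{-\beta}\,d\xi .$$
Thus $\|\cdot\|$ is dual to the norm of the Sobolev space $H^\beta(\mathbb R^d)$, and the $x_i$ have density $m^*=m_{F^*}$. Throughout, the kernel is defined on $\Phi^+=[-1,2]^d$ and satisfies two conditions.

**(A1)** It is positive and continuous in $\phi$, and $p(x|\phi)\le\Lambda\,p(x|\phi')$ for all $x$ and all $\phi,\phi'\in\Phi^+$.

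**(A2)** For some $\beta>d$, $\int m_\nu(x)^2/p(x|0)\,d\mu(x)\asymp\|\nu\|^2$, uniformly over signed measures $\nu$ on $\Phi^+$.

Measurement error models supply the main examples.

1. $x_i=\phi_i+e_i$, where $d=1$ and $e_i$ has a Laplace distribution. Here $\beta=2$.

2. More generally, $e_i$ has a positive density $k$ on $\mathbb R^d$ with $|\hat k(\xi)|\asymp(1+|\xi|)^{-\beta}$, $\beta>d$, and outside some ball the derivatives of $k$ up to order $\lceil\beta\rceil$ are bounded by a multiple of $k$. The Matérn densities of order $\beta>d$ qualify.

In these examples $k$ is bounded and continuous, and $\log k$ is Lipschitz far from the origin. This gives (A1). Plancherel's identity gives the lower bound in (A2), and also the upper bound for the integral over any fixed ball. For large $|x|$, the function $k(x-\cdot)$ times a smooth cutoff has $H^\beta$ norm at most $Ck(x)$. Hence $|m_\nu(x)|\le Ck(x)\|\nu\|$ there, which completes (A2).

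The standard Bayesian treatment gives the mixing distribution a Dirichlet process prior and reports the posterior mean (Antoniak, 1974; Lo, 1984; Liu, 1996). Newton (2002) studied a fast recursive approximation to this estimate. He noticed that the approximation tends to be smoother than its target, and described this as oversmoothing. Rough Bayes estimates also appear in the experiments of Tokdar, Martin and Ghosh (2009); see Martin (2018). These observations raise the question of whether the target is a good estimate of $f^*$.

Existing theory uses weak metrics. Nguyen (2013) proved Wasserstein contraction. For Laplace errors and an arbitrary compactly supported $F^*$, Gao and van der Vaart (2016) obtained the Hellinger rate $n^{-3/8}$ and the Wasserstein rate $n^{-1/8}$, up to logarithms. Rousseau and Scricciolo (2024) obtained nearly minimax rates with a different prior, which smooths the Dirichlet process by a normal kernel. Favaro and Fortini (2024) give conditions under which the recursive and Bayes estimates merge weakly. On the negative side, Miller and Harrison (2014) proved inconsistency for the number of components of a finite mixture.

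I know of no published result on the $L^1$ error of the posterior mean for these kernels. The discreteness of posterior draws does not settle the matter, because their mean has a density. I show that averaging fails to remove the discreteness: the posterior concentrates around one configuration of atoms, and its mean becomes singular with respect to the truth.

## 2. The Bayes Estimate

Let $\Pi$ be the prior, $\Pi_n$ the posterior and $E_n$ the posterior expectation. The symbol $E$ denotes expectation over the data. The Bayes estimate is $\hat F_n=E_nF$, and $\hat m_n=m_{\hat F_n}$ is the predictive density.

The priors in the theorems have mean $F_0$, whose density $f_0$ is assumed bounded away from zero and infinity on $\Phi$. Since $\Pi_n\ll\Pi$, the estimate has a density $\hat f_n$. Write $H$ for Hellinger distance, $W$ for the first Wasserstein distance and $K$ for Kullback–Leibler divergence. Say that $X_n$ has *exact order* $a_n$ if both $X_n/a_n$ and $a_n/X_n$ are bounded in probability.

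**THEOREM 1.** *Assume (A1) and (A2), let $f^*$ be bounded, and let $\Pi$ be the Dirichlet process with base $F_0$ and fixed mass $\alpha>0$. Put $h_n=(\log n/n)^{1/(2\beta+d)}$.*

*(a) $E\|\hat f_n-f^*\|_1\ge 2-C(\log n)^{-d/(4\beta+2d)}$.*

*(b) $H(\hat m_n,m^*)$ has exact order $h_n^\beta$, and $W(\hat F_n,F^*)$ has exact order $h_n$.*

*(c) If $F$ is drawn from the posterior, then*
$$H(m_F,\hat m_n)=O_P\{h_n^\beta(\log n)^{-1/4}\},\qquad W(F,\hat F_n)=O_P\{h_n(\log n)^{-1/(4\beta)}\}.$$
*In either metric, the smallest ball about the Bayes estimate with a fixed posterior probability less than one has coverage tending to zero. This remains so if its radius is multiplied by any constant.*

*(d) If $d=1$ and $k_n$ is the least number of intervals partitioning $\Phi$ on each of which $\hat f_n$ is monotone, then $1/k_n=O_P(h_n)$.*

In practice one often learns $\alpha$ from the data (Escobar and West, 1995), or uses a prior with heavier-tailed weights. Neither of the usual choices restores consistency.

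**THEOREM 2.** *Assume (A1) and (A2), and let $f^*$ be bounded away from zero and infinity. Let $\Pi$ have base $F_0$ and be either a Dirichlet process with a gamma prior on $\alpha$, or a Pitman–Yor process with discount $\sigma\in(0,1)$ and strength $\vartheta>0$. Then*
$$\liminf_{n\to\infty}E\|\hat f_n-f^*\|_1>0,\qquad EH^2(\hat m_n,m^*)\asymp n^{-2\beta/(2\beta+d)} .$$

Three comments may help in reading these results.

1. *Smoothness does not help.* Both theorems apply when $f^*$ is infinitely differentiable, and even when $f_0=f^*$. For Laplace errors and fixed $\alpha$, the predictive density converges at exactly the rate $(\log n/n)^{2/5}$, and $\hat f_n$ has at least of order $(n/\log n)^{1/5}$ monotone pieces. By contrast, kernel deconvolution estimates smooth densities at polynomial rates (Fan, 1991).

2. *The mechanism.* With $\alpha$ fixed, the prior charges about $\log n$ per atom. The posterior therefore uses only about $J=h_n^{-d}$ atoms, and incurs a squared error of order $J\log n/n$. An exact identity shows that the posterior variance is at most of order $J\sqrt{\log n}/n$. Posterior draws are thus much closer to their mean than to the truth.

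3. *Scope.* Analytic kernels do not satisfy (A2). In particular, the normal kernel and Newton's binomial and Gamma examples are not covered. I do not claim that the logarithmic exponents in (a) and (c) are sharp.

## 3. Sampling Theory for an Arbitrary Prior

The lemmas of this section do not depend on the form of the prior. Constants $C,c>0$ may depend on the kernel, the prior and the bounds on $f^*$. They do not depend on $n$ or on the scale $h$.

I take $h=2^{-L}\le1/2$, put $J=h^{-d}$, and partition $\Phi$ into $J$ cubes $I$ of side $h$, called *cells*. Fix an integer $r\ge\beta$. Fix also a smooth even function $\chi$, supported in the ball of radius $1/2$, with integral one and vanishing moments of orders $1,\dots,r$. For any function $\omega$, write $\omega_t=t^{-d}\omega(\cdot/t)$.

Some elementary bounds will be used repeatedly. By (A1) and (A2), probability measures $F,G,G'$ on $\Phi$ satisfy
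$$H^2(m_F,m_G)\asymp K(m_F,m_G)\asymp\int\frac{(m_F-m_G)^2}{m_{G'}}\,d\mu\asymp\|F-G\|^2. \tag{1}$$
For a fixed smooth $\omega$ of compact support and a signed measure $\nu$ on $\Phi$,
$$\|\omega_t*\nu\|_2\le Ct^{-\beta}\|\nu\|\quad(t\le1),\qquad \|\omega_t*\nu\|_2^2\le Ct^{-d}\sum_I|\nu|(I)^2\quad(t\le2h). \tag{2}$$
The first bound follows from Plancherel's identity. For the second, expand the square and note that only pairs of points in nearby cells contribute.

Now take $\omega\ge0$ with $\omega\ge1$ on $[-1,1]^d$. For a probability measure $G$, we have $\omega_h*G\ge h^{-d}G(I)$ on $I$. Therefore
$$Q(G):=h^{-d}\sum_IG(I)^2\le\|\omega_h*G\|_2^2\le C\left(1+h^{-2\beta}\|G-F^*\|^2\right). \tag{3}$$

The quantities of interest are the posterior loss, the posterior variance and the optimism of the fit:
$$R_n=EE_n\|F-F^*\|^2,\qquad V_n=EE_n\|F-\hat F_n\|^2,\qquad T_n=E\,\frac1n\sum_{i=1}^n\left\{\frac{\hat m_n(x_i)}{m^*(x_i)}-1\right\}.$$
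The first lemma is an exact form of the link between optimism and variance that underlies covariance penalties and Bayesian cross-validation (Efron, 2004; Watanabe, 2010).

**LEMMA 1.** *For every prior,*
$$T_{n+1}=EE_n\int\frac{(m_F-\hat m_n)^2}{\hat m_n}\,d\mu\asymp V_n .$$

PROOF OF LEMMA 1: Bayes' rule gives
$$\frac{d\Pi_{n+1}}{d\Pi_n}(F)=\frac{m_F(x_{n+1})}{\hat m_n(x_{n+1})}, \tag{4}$$
so $\hat m_{n+1}(x_{n+1})=E_n\{m_F(x_{n+1})^2\}/\hat m_n(x_{n+1})$. The estimate is symmetric in the data, so all terms of $T_{n+1}$ have the same expectation. Integrating the last term over $x_{n+1}\sim m^*$ gives
$$T_{n+1}=EE_n\int m_F^2/\hat m_n\,d\mu-1.$$
This is the stated identity, and (1) gives the comparison with $V_n$. □

To bound the optimism, introduce the centered score process
$$Z_n(\phi)=n^{-1/2}\sum_{i=1}^n\left\{\frac{p(x_i|\phi)}{m^*(x_i)}-1\right\},\qquad\phi\in\Phi^+ .$$
Since $\int Z_n\,dF^*=0$,
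$$T_n=n^{-1/2}E\int Z_n\,d(\hat F_n-F^*). \tag{5}$$
The next lemma bounds this integral without any logarithmic loss. Positivity of the estimate, used through (3), is what controls the fine scales.

**LEMMA 2.** *Let $G$ be a probability measure on $\Phi$ that may depend on the data. If $E\|G-F^*\|^2\le\varepsilon^2$ and $\varepsilon\ge h^\beta$, then*
$$E\left|\int Z_n\,d(G-F^*)\right|\le C\varepsilon h^{-d/2}.$$
*Suppose further that, along some sequence, $h\to0$, $\varepsilon=O(h^\beta)$, $nh^{2\beta-d}\ge1$, and the expected total variation of $G-F^*$ tends to zero. Then the left side is $o(h^{\beta-d/2})$.*

PROOF OF LEMMA 2: Put $\nu=G-F^*$ and $t_\ell=2^{-\ell}$. Let $\psi^0=\tilde\psi^0=\chi$, and for $\ell\ge1$ let
$$\psi^\ell=\chi_{t_\ell}-\chi_{t_{\ell-1}},\qquad\tilde\psi^\ell=\chi_{t_\ell}+\chi_{t_{\ell-1}}.$$
The partial sums of $\sum_\ell\psi^\ell*\tilde\psi^\ell$ telescope to the approximate identity $\chi_{t_\ell}*\chi_{t_\ell}$. As $Z_n$ is continuous,
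$$\int Z_n\,d\nu=\sum_{\ell\ge0}\int Z^\ell\nu^\ell\,d\phi,\qquad Z^\ell=\psi^\ell*Z_n,\quad\nu^\ell=\tilde\psi^\ell*\nu .$$
The integrals on the right are over $[-1/2,3/2]^d$.

Write $t=t_\ell$. At each $\phi$, the variable $Z^\ell(\phi)$ is a centered, normalized sum of $n$ independent terms. By (A1) these terms are bounded by a constant. By (A2) their variance is at most $C\|\psi^\ell\|^2$. The vanishing moments of $\chi$ give $|\hat\chi(\xi)-\hat\chi(2\xi)|\le C|\xi|^{r+1}$, and rescaling then gives $\|\psi^\ell\|^2\le Ct^{2\beta-d}$. Hence
$$EZ^\ell(\phi)^2\le Ct^{2\beta-d},\qquad EZ^\ell(\phi)^4\le Ct^{4\beta-2d}+Ct^{2\beta-d}/n. \tag{6}$$

By (2) and (3),
$$E\|\nu^\ell\|_2^2\le\begin{cases}Ct^{-2\beta}\varepsilon^2,&t\ge h,\\ C(h/t)^dh^{-2\beta}\varepsilon^2,&t\le h.\end{cases}$$
The Cauchy–Schwarz inequality now yields
$$E\int|Z^\ell\nu^\ell|\,d\phi\le C\varepsilon h^{-d/2}\min\{(h/t)^{d/2},\ (t/h)^{\beta-d}\}. \tag{7}$$
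Since $\beta>d$, these bounds are summable, which proves the first claim.

For the second claim, (7) and dominated convergence reduce the problem to a single term with $t/h$ fixed. Use norms with respect to the product of the sampling distribution and $d\phi$. By (6), the $L^4$ norm of $Z^\ell$ is $O(h^{\beta-d/2})$. The function $\nu^\ell$ is bounded in $L^2$ and tends to zero in $L^1$, so it tends to zero in $L^{4/3}$. Hölder's inequality finishes the proof. □

The same bound controls the posterior loss. The argument uses the variational inequality
$$E_nY\le K(\Pi_n,\Pi)+\log\int e^{Y}d\Pi, \tag{8}$$
in the manner of Zhang (2006).

**LEMMA 3.** *Fix $b>0$ and put $\Gamma=-\log\Pi\{\|F-F^*\|\le bh^\beta\}$. Then*
$$EK(\Pi_n,\Pi)+nR_n\le C(\Gamma+nh^{2\beta}+J),$$
*where $C$ may depend on $b$.*

PROOF OF LEMMA 3: Let $g_F=m_F/m^*-1$ and $D=\int\prod_i\{1+g_F(x_i)\}\,d\Pi$. Restrict this integral to the ball in the statement. Jensen's inequality and (1) then give
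$$E(-\log D)\le\Gamma+Cnh^{2\beta}.$$

By (A1), $\log(1+g_F)\le g_F-c_1g_F^2$ for some $c_1>0$. Also $K(\Pi_n,\Pi)=E_n\sum_i\log\{1+g_F(x_i)\}-\log D$, which is at most $Cn$. Thus
$$EK(\Pi_n,\Pi)\le nT_n-c_1EE_n\sum_ig_F(x_i)^2+\Gamma+Cnh^{2\beta}. \tag{9}$$

Because $g_F$ is bounded, (1) provides $c_2>0$ such that, for every fixed $F$,
$$E\exp\{-2c_1g_F(x_1)^2\}\le\exp\{-2c_2\|F-F^*\|^2\}.$$
Apply (8) to $Y=2c_2n\|F-F^*\|^2-2c_1\sum_ig_F(x_i)^2$. Taking expectations and using Jensen's inequality gives
$$c_2nR_n-c_1EE_n\sum_ig_F(x_i)^2\le\tfrac12EK(\Pi_n,\Pi).$$
Substitution in (9) shows that
$$\tfrac12EK(\Pi_n,\Pi)+c_2nR_n\le nT_n+\Gamma+Cnh^{2\beta}.$$

Finally, $E\|\hat F_n-F^*\|^2\le R_n$. So (5) and Lemma 2 give
$$nT_n\le C\{nJ(R_n+h^{2\beta})\}^{1/2}\le\tfrac12c_2n(R_n+h^{2\beta})+CJ,$$
and the term in $R_n$ can be moved to the left side. □

Next I relate the norm to concentration near atoms. For discrete $F$ and $0<\delta\le1/2$, let $N_\delta(F)$ be the least number of atoms that together carry mass at least $1-\delta$.

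**LEMMA 4.** *Let $N=N_\delta(F)$ and $0<t\le1$. There is a set $U$ of volume at most $CNt^d$ such that every probability measure $G$ on $\Phi$ satisfies*
$$G(U)\ge1-\delta-CN^{1/2}t^{d/2-\beta}\|F-G\|. \tag{10}$$
*Moreover, $\|F-F^*\|\ge cN^{-\beta/d}$ and $W(F,F^*)\ge cN^{-1/d}$.*

PROOF OF LEMMA 4: Let $S$ be the set of these $N$ atoms, and let $U'$ and $U$ be its neighborhoods of radii $t$ and $2t$. Take a smooth probability density $\omega$ on the unit ball and put $g=\omega_t*1_{U'}$. Then $1_S\le g\le1_U$. By Plancherel's identity,
$$\|g\|_{H^\beta}\le Ct^{-\beta}(Nt^d)^{1/2}.$$
Integrating $g$ against $F-G$ proves (10).

Now choose $t=cN^{-1/d}$ with $c$ so small that $F^*(U)\le1/4$. Taking $G=F^*$ in (10) gives the lower bound on the norm. Any coupling of $F$ and $F^*$ moves mass at least $1/4$ from $S$ to the complement of $U$, which gives the lower bound on $W$. □

Apply (10) with $G=\hat F_n$ and use $\frac12\|\hat f_n-f^*\|_1\ge\hat F_n(U)-F^*(U)$. Then average over the posterior and the data. Whenever $EE_nN_\delta(F)\le CJ$, the choice $t=\eta h$ with $0<\eta\le1$ gives
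$$\tfrac12E\|\hat f_n-f^*\|_1\ \ge\ 1-\delta-C\eta^d-C\eta^{d/2-\beta}h^{-\beta}V_n^{1/2}. \tag{11}$$

The last lemma will be used to bound prior probabilities. It is a local version of the moment matching of Ghosal and van der Vaart (2001).

**LEMMA 5.** *Suppose that on every cell $I$ the signed measure $\nu$ annihilates polynomials of degree at most $r$, and that $|\nu|(I)\le Ch^d$. Then $\|\nu\|\le C'h^\beta$.*

PROOF OF LEMMA 5: Since $|\hat\chi|\ge1/2$ near the origin,
$$(1+|\xi|^2)^{-\beta}\le C\sum_\ell t_\ell^{2\beta}|\hat\chi(t_\ell\xi)|^2 .$$
Hence $\|\nu\|^2\le C\sum_\ell t_\ell^{2\beta}\|\chi_{t_\ell}*\nu\|_2^2$.

For $t\ge h$, only $O\{(t/h)^d\}$ cells contribute to $\chi_t*\nu$ at any point. Taylor expansion on each of them gives $|\chi_t*\nu|\le C(h/t)^{r+1}$, and the function has bounded support. For $t<h$, (2) gives $\|\chi_t*\nu\|_2^2\le C(h/t)^d$. Both parts of the sum are $O(h^{2\beta})$, because $r+1>\beta>d/2$. □

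## 4. Particular Priors

**4.1. Fixed Mass.** Let $h$ be a power of two within a factor two of $h_n$. Then $nh^{2\beta}\asymp J\log n$ and $\log(1/h)\asymp\log n$. Assume that $n$ is large.

PROOF OF THEOREM 1: *Prior probability.* On each cell, Carathéodory's theorem replaces $F^*$ by a measure with a bounded number of atoms and the same moments up to degree $r$. By Lemma 5, the resulting probability measure $F'$ has at most $CJ$ atoms and satisfies $\|F'-F^*\|\le Ch^\beta$.

Partition $\Phi$ into smaller cubes of side $\varrho=h^a$, where $a\ge2\beta+d$ is an integer. Let $B_1,\dots,B_k$ be the cubes charged by $F'$, with masses $\pi_1,\dots,\pi_k$, so that $k\le CJ$. Write $F=\gamma/\gamma(\Phi)$ for a gamma process $\gamma$ with shape measure $\alpha F_0$. Consider the independent events
$$\gamma(B_j)\in[\pi_j,\pi_j+\varrho]\quad(j\le k),\qquad\gamma\Big(\Phi\setminus\bigcup_jB_j\Big)\le\varrho .$$
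A gamma density of shape $s\le1$ is at least $cs$ on $(0,2]$. So each of the first $k$ events has probability at least $c\varrho^{d+1}$. The last has probability at least $c\varrho^\alpha$.

Since $2\beta-1>d$, point masses satisfy $\|\delta_\phi-\delta_{\phi'}\|\le C|\phi-\phi'|^{1/2}$. On the intersection of the events, therefore,
$$\|F-F'\|\le C(\varrho^{1/2}+k\varrho)\le Ch^\beta.$$
Thus $\Gamma\le CJ\log n$ for a suitable $b$. Lemma 3, applied at sample sizes $n$ and $n+1$, gives
$$EK(\Pi_n,\Pi)\le CJ\log n,\qquad R_n+R_{n+1}\le Ch^{2\beta}. \tag{12}$$

*Number of atoms.* In the stick-breaking construction (Sethuraman, 1994), the negative logarithms of the successive remaining masses form a Poisson process of rate $\alpha$. So under the prior, $N_\delta-1$ is bounded by a Poisson variable with mean $\alpha\log(1/\delta)$. Take $\delta=h$ and $\lambda=\frac12\log J$. Then
$$\log\int e^{\lambda N_h}d\Pi\le\lambda+\alpha J^{1/2}\log(1/h)\le CJ\log n .$$
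By (8) and (12),
$$EE_nN_h(F)\le CJ. \tag{13}$$

*Posterior variance.* Lemmas 1 and 2, with (5) and (12), give
$$V_n\le CT_{n+1}\le Cn^{-1/2}h^{\beta-d/2}\le Ch^{2\beta}(\log n)^{-1/2}. \tag{14}$$

*Part (a).* Substitute (14) in (11), with $\delta=h$ and $\eta=(\log n)^{-1/(4\beta+2d)}$. Both terms involving $\eta$ are $O\{(\log n)^{-d/(4\beta+2d)}\}$, and $h$ is of smaller order.

*Parts (b) and (c).* First, probability measures on $\Phi$ satisfy
$$W(F,G)\le C\|F-G\|^{1/\beta}. \tag{15}$$
To see this, take a 1-Lipschitz function on $\Phi$ that vanishes at the origin. Extend it to a function $g$ with support in $\Phi^+$ and bounded Lipschitz constant. Then $\sup|g-\chi_t*g|\le Ct$ and $\|\chi_t*g\|_{H^\beta}\le Ct^{1-\beta}$. Choosing $t=\min\{1,\|F-G\|^{1/\beta}\}$ gives (15).

The upper bounds in (b), and the two rates in (c), now follow from (1), (12), (14) and (15). For the lower bounds, draw $F$ from the posterior and put $N=N_h(F)$. Lemma 4 and the triangle inequality give
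$$\|\hat F_n-F^*\|\ge cN^{-\beta/d}-\|F-\hat F_n\|,\qquad W(\hat F_n,F^*)\ge cN^{-1/d}-W(F,\hat F_n).$$
Here $N=O_P(J)$ by (13), and the subtracted terms are $o_P(h^\beta)$ and $o_P(h)$. This proves (b).

By (14), (15) and Markov's inequality under the posterior, the credible radii are $o_P(h^\beta)$ and $o_P(h)$ in the two metrics. Comparison with (b) proves the statement about coverage.

*Part (d).* The set $U$ used for (a) has length $|U|=o_P(1)$, and $\hat F_n(U)\to1$ in probability. Also $Q=Q(\hat F_n)=O_P(1)$, by (3) and (12).

Call a cell $I$ good if it and its two neighbors $I^\pm$ lie in one interval of monotonicity. All but at most $Ck_n$ cells are good. On a good cell,
$$\hat f_n\le h^{-1}\{\hat F_n(I^-)+\hat F_n(I^+)\}.$$
Applying the Cauchy–Schwarz inequality separately to the good cells and to the others gives
$$\hat F_n(U)\le2(|U|Q)^{1/2}+C(k_nhQ)^{1/2}.$$
Hence $1/(k_nh)=O_P(1)$. □

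**4.2. Random Mass and Pitman–Yor Priors.** For these priors an atom costs only a constant, so the prior probability must be bounded without a logarithm.

Both priors can be written as $F=\gamma/\gamma(\Phi)$, as follows. The variable $\alpha$ has a gamma distribution. Given $\alpha$, the masses and locations of the atoms of $\gamma$ form a Poisson process with intensity
$$\alpha s^{-1-\sigma}e^{-s}f_0(\phi)\,ds\,d\phi .$$
The Dirichlet case is $\sigma=0$. The Pitman–Yor case is Proposition 21 of Pitman and Yor (1997).

**LEMMA 6.** *Under the assumptions of Theorem 2, $\Gamma\le CJ$ for a suitable $b$. Also, $\int e^{\lambda N_{1/2}}d\Pi<\infty$ for some $\lambda>0$.*

PROOF OF LEMMA 6: The event $J\le\alpha\le2J$ has probability at least $e^{-CJ}$. Condition on such an $\alpha$, and rescale each cell to the unit cube, with coordinate $u$. The restrictions of $\gamma$ to the cells are independent. Their intensities lie between two constant multiples of $s^{-1-\sigma}e^{-s}\,ds\,du$.

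Let $v(u)\in\mathbb R^q$ list the monomials of degree at most $r$, and put $M_I(\nu)=\int_Iv\,d\nu$. Let $\mathcal C$ be the convex cone generated by the vectors $v(u)$ for $u$ in the open cube. Because $f^*$ is bounded above and below, the vectors $y_I=JM_I(F^*)$ lie in a fixed compact subset of the interior of $\mathcal C$.

I claim that near each interior point $y$ of $\mathcal C$, the law of $M_I(\gamma)$ dominates a constant multiple of Lebesgue measure, uniformly in $I$, $h$ and $\alpha$. Choose a basis $v(u_1),\dots,v(u_q)$. Subtracting small positive multiples of these vectors from $y$ leaves a point of $\mathcal C$. Therefore
$$y=\sum_{i=1}^ks_iv(u_i),\qquad s_i>0,$$
with the first $q$ terms in the basis directions.

Separate the atoms of $\gamma$ in $I$ at a small mass threshold. The large atoms form a finite Poisson process, whose density is bounded below on the $k$-point configurations near $(s_i,u_i)_{i\le k}$. The small atoms are independent of them. Because $\sigma<1$, the threshold can be chosen to make their total mass as small as desired with probability at least $1/2$.

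Hold everything fixed except the first $q$ masses. Then $M_I(\gamma)$ is an invertible affine function of those masses, with bounded determinant. When the fixed quantities are close enough to their nominal values, this function maps a fixed neighborhood of $(s_1,\dots,s_q)$ onto a set containing a fixed neighborhood of $y$. This proves the claim.

By compactness and independence, there is $a>0$ such that the law of
$$z=\big(M_I(\gamma)-y_I\big)_I$$
dominates $c^J$ times Lebesgue measure on $B=[-a,a]^{qJ}$.

Let $g_z$ be the function on $\Phi$ that is a polynomial of degree at most $r$ on each cell and satisfies $JM_I(g_z\,d\phi)=z_I$. It is linear in $z$, and it is uniformly bounded for $z\in B$. The mass $\gamma(I)$ is a coordinate of $M_I(\gamma)$, so it too is bounded when $z\in B$. Lemma 5 therefore gives
$$\|\gamma/J-F^*-g_z\|\le Ch^\beta\qquad(z\in B).$$

A fixed ball of $L^2(\Phi)$ can be covered by $e^{CJ}$ balls of radius $h^\beta$ in the norm $\|\cdot\|$. This is the classical entropy bound for the embedding $L^2\to H^{-\beta}$ on a bounded domain (Edmunds and Triebel, 1996, §3.3). Hence some set $A\subset B/2$, of volume at least $e^{-CJ}$, has all its functions $g_z$ in one such ball. For $z_0\in A$, the translate $A-z_0$ lies in $B$, and $\|g_z\|\le2h^\beta$ on it.

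Thus $\|\gamma/J-F^*\|\le Ch^\beta$ with probability at least $e^{-CJ}$. Testing against a smooth function equal to one on $\Phi$ gives $|\gamma(\Phi)/J-1|\le Ch^\beta$ on this event. So $\|F-F^*\|\le Ch^\beta$ there, which proves the first assertion.

For the second assertion, consider first the Dirichlet case. There $N_{1/2}-1$ is bounded by a gamma mixture of Poisson variables, which has an exponential tail.

In the Pitman–Yor case, the mass remaining after $k$ sticks is $\prod_{i\le k}Y_i$, with independent $Y_i\sim\mathrm{Beta}(\vartheta+i\sigma,1-\sigma)$. For integers $1\le j\le i$,
$$\mathbb E\,Y_i^j=\prod_{l=0}^{j-1}\left(1-\frac{1-\sigma}{\vartheta+i\sigma+1-\sigma+l}\right)\le e^{-cj/i}.$$
Markov's inequality, applied to $\prod_{i=j}^kY_i^j$, gives $\Pi(N_{1/2}>k)\le2^j(j/k)^{cj}$. Take $j=\lfloor\epsilon k\rfloor$ with $\epsilon^c\le1/4$. The bound is then at most $2^{-j}$. □

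PROOF OF THEOREM 2: Now take $h\asymp n^{-1/(2\beta+d)}$, so that $nh^{2\beta}\asymp J$. Lemmas 3 and 6, with (8), give
$$R_n+R_{n+1}\le Ch^{2\beta},\qquad EE_nN_{1/2}(F)\le CJ. \tag{16}$$
From (4) and (1) we also have
$$E\|\hat f_{n+1}-\hat f_n\|_1\le CV_n^{1/2},\qquad E\|\hat F_{n+1}-\hat F_n\|^2\le CV_n. \tag{17}$$

Suppose that $E\|\hat f_{n+1}-f^*\|_1\to0$ along a subsequence. The second part of Lemma 2 gives $T_{n+1}=o(h^{2\beta})$, so $V_n=o(h^{2\beta})$ by Lemma 1. By (17), $E\|\hat f_n-f^*\|_1\to0$ along the same subsequence. But (11), with $\delta=1/2$ and a small fixed $\eta$, shows that its lower limit is positive. This contradiction proves the first assertion.

The upper bound for the Hellinger risk follows from (1) and (16). For the lower bound, suppose that $E\|\hat F_{n+1}-F^*\|^2=o(h^{2\beta})$ along a subsequence. Choose dyadic $h'=o(h)$ such that $h'^{\,2\beta}$ exceeds this quantity. Lemmas 1 and 2, used at scale $h'$, give
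$$V_n\le Cn^{-1/2}h'^{\,\beta-d/2}=o(h^{2\beta}).$$
By (17), $R_n=V_n+E\|\hat F_n-F^*\|^2=o(h^{2\beta})$. However, Lemma 4, Jensen's inequality and (16) give
$$R_n\ge c\{EE_nN_{1/2}(F)\}^{-2\beta/d}\ge ch^{2\beta},$$
which is again a contradiction. □

**4.3. The Recursion Revisited.** Newton's estimate starts at $f_0$ and, for weights $w_i\in(0,1)$, is updated by
$$f_i(\phi)=f_{i-1}(\phi)\left[1+w_i\left\{\frac{p(x_i|\phi)}{m_{i-1}(x_i)}-1\right\}\right],$$
where $m_{i-1}$ is the mixture under $f_{i-1}$. The basic inequality of Tokdar, Martin and Ghosh (2009) takes a simple form under (A1). The bracket is at least $1/\Lambda$, and $\log(1+u)\ge u-Cu^2$ on that range. Since also $\int(m^*)^2/m_{i-1}\,d\mu\ge1$,
$$EK(f^*,f_n)\le K(f^*,f_0)+C\sum_{i\le n}w_i^2, \tag{18}$$
with $C$ depending only on $\Lambda$.

In the setting of Theorem 1, the recursion with square-summable weights therefore keeps $K(f^*,f_n)$ bounded in mean. For the Bayes estimate, part (a) implies that $K(f^*,\hat f_n)\to\infty$ in probability.

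The contrast is sharpest when both procedures start at the truth, $f_0=f^*$, and the recursion uses the Dirichlet weights $w_i=1/(\alpha+i)$. Then (18) and Pinsker's inequality give $E\|f_n-f^*\|_1\le C\alpha^{-1/2}$ for all $n$. Theorem 1(a) gives
$$\liminf_{n\to\infty}E\|f_n-\hat f_n\|_1\ge2-C\alpha^{-1/2}.$$
For large $\alpha$, the recursion is thus eventually almost as far as possible from the estimate it was designed to approximate, while it stays close to the truth.

The Bayes estimate can be repaired by smoothing. By (2) and (12), $\chi_t*\hat f_n$ is consistent in $L^2$ whenever $t\to0$ and $t/h_n\to\infty$. In the setting of Theorem 1, the error of $\hat f_n$ consists of spurious detail at scales of order $h_n$ and below.
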